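# A Lower Bound Beyond Face Counting for the Permutahedron with Repeated Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** In this note, we ask whether counting faces still determines the extension complexity of the permutahedron of a vector $a\in\mathbb R^n$ when entries may repeat. It does not. If $k$ distinct values each occur at least $n^{1-2^{-k}}$ times in $a$, then every extended formulation has $\Omega(n\log k)$ inequalities, however unbalanced the multiplicities are. This is tight when the entries of $a$ lie in $\{1,\dots,k\}$. It yields permutahedra with $2^{o(n)}$ vertices, $2^{n+o(n)}$ faces and extension complexity $\Theta(n\log\log\log n)$. The lower bound holds for the rectangle covering number, and for this quantity the triple logarithm is the largest possible when all but $n/\log^6 n$ entries are equal.

**Keywords** Permutahedron, extended formulations, rectangle covering number, cover-free families

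**Mathematics Subject Classification (2010)** 90C10, 52B12

## 1 Introduction

A polytope $P$ with many facets is sometimes the projection of a polyhedron with few. Such a polyhedron is an *extended formulation* of $P$, and the least possible number of its facets is the *extension complexity* $\mathrm{xc}(P)$. One of the few families for which its order is known comes from the permutahedron $P(a)$, the convex hull of all permutations of a vector $a\in\mathbb R^n$. Using the AKS sorting network [1], Goemans [7] proved that $\mathrm{xc}(P(a))=O(n\log n)$ for every $a$. He also observed that a polytope with $f$ faces has extension complexity at least $\log_2 f$. The two bounds meet when the entries of $a$ are distinct.

In this note, we consider what happens when they are not. Suppose that $a$ takes $k$ values with frequencies $\mu_1,\dots,\mu_k$. The number of vertices gives a lower bound of about $nH(\mu)$, where $H$ is the entropy, and the dimension gives $n$. One might expect the larger of the two to be the right order, so that rare values cost little. We show that this is false. If $k$ values each occur at least $n^{1-2^{-k}}$ times, then $\mathrm{xc}(P(a))=\Omega(n\log k)$. In particular, for any fixed positive frequencies and all large $n$, the bound that counting gives for *equal* frequencies remains valid up to an absolute constant. We also show that, for the rectangle covering number, the exponential dependence on $k$ in this hypothesis is necessary.

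The closest earlier work concerns two values. Then $P(a)$ is a hypersimplex, and Grande, Padrol and Sanyal [8] proved that its extension complexity is $2n$ if $n\ge6$ and both values are repeated. Alekseev [2] showed that a comparator network needs $(n-t)\lceil\log_2(t+1)\rceil$ comparators to select $t$ out of $n$ inputs. This also exceeds the counting bound, but the hypersimplex shows that it does not carry over to linear programs. Stronger bounds are known for symmetric formulations of the standard permutahedron [10], and vertex counting has recently been adapted to semidefinite lifts [3]. We know of no earlier lower bound for unrestricted formulations of a permutahedron that exceeds both $n$ and $\log_2 f$ by an unbounded factor.

## 2 Lower Bound for the Permutahedron with Repeated Entries

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We assume that $a_1\le\dots\le a_n$ are not all equal, so that $P(a)$ has dimension $n-1$. By Rado [11],

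$$P(a)=\{x\in\mathbb R^n:\ x([n])=a_1+\dots+a_n,\quad x(S)\ge a_1+\dots+a_{|S|}\ \ \forall S\subseteq[n]\}.$$

A set $S$ is *tight* at a vertex $x$ if its inequality holds with equality. This means that $x_i\le x_j$ whenever $i\in S$ and $j\notin S$.

A *rectangle* is the product of a family of sets and a family of vertices that contains no tight pair $(S,x)$. The *rectangle covering number* $\mathrm{rc}(P(a))$ is the least number of rectangles that cover all pairs that are not tight. It is known [5,13] that

$$n\le \mathrm{rc}(P(a))\le \mathrm{xc}(P(a)). \tag{1}$$

The first inequality is the dimension bound. For the second, each facet $F$ of an extended formulation gives a rectangle: take the sets $S$ whose face has its preimage inside $F$, and the vertices with a preimage outside $F$.

**Theorem 1** *Suppose that $k\ge2$ distinct values each occur at least $n^{1-2^{-k}}$ times in $a$, the other entries being arbitrary. Then*

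$$\mathrm{xc}(P(a))\ge\mathrm{rc}(P(a))=\Omega(n\log k).$$

*More precisely, if $k$ exceeds an absolute constant, then $\mathrm{rc}(P(a))\ge\frac n2(\log k-4\log\log k-14)$.*

The hypothesis forces $n\ge k^{2^k}$, but it does allow $k$ to grow with $n$.

**Corollary 1** *There are vectors $a\in\mathbb R^n$ for which $P(a)$ has $2^{o(n)}$ vertices, at most $2^{n+o(n)}$ faces, and extension complexity $\Theta(n\log\log\log n)$.*

*Proof* Let $k=\lfloor\frac12\log\log n\rfloor$. Let each of $1,\dots,k-1$ occur $\lceil n^{1-2^{-k}}\rceil$ times, and let all other entries equal $k$. Since $n^{2^{-k}}\ge2^{\sqrt{\log n}}$, the number $r$ of entries below $k$ is $o(n/\log n)$. There are at most $n^r=2^{o(n)}$ vertices.

Consider the face maximizing $c^{T}x$, and let $\gamma$ be the $r$th smallest entry of $c$. This face is determined by the set $\{i:c_i=\gamma\}$ and by the order, with ties, of the fewer than $r$ entries of $c$ below $\gamma$. So there are at most $2^n(2n)^r$ nonempty faces. The extension complexity is given by Theorem 1 and Theorem 2 below. □

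To prove Theorem 1, we show that a cover by $m$ rectangles lets us encode, in $m+O(n)$ bits, an *arbitrary* coloring of about half of the coordinates with $k/\log^4k$ colors. A typical coloring need not correspond to a vertex, since it may use the rare values far too often. The point is that a conflict between two colorings can be confined to a few coordinates, and on these it can be realized by a vertex.

By (1), we may assume that $k$ is large. Fix a cover by $m$ rectangles, labelled by $[m]$. We may assume that $m\le n\log k$. Set

$$\nu=n^{2^{-k}},\qquad b=\lceil n/\nu\rceil,\qquad K=\lfloor k/2\rfloor,\qquad R=\nu^3 .$$

Each of the $k$ values occurs at least $b$ times, so $b\le n/k$ and $\nu\ge k$.

The following lemma contains all that we use about the polytope. The choice of $J$ in its proof adapts the greedy deletion familiar from lower bounds for cover-free families, see for example [6].

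**Lemma 1** *There are a set $V\subseteq[n]$ with $|V|\ge\frac n2-\frac n{2k}$, and sets $L_q(X)\subseteq[m]$ for $q\in[K]$ and $X\subseteq V$, with the following properties.*

1. *$|L_q(X)|\le R|X|$.*
2. *If $G_q\subseteq G_{q+1}\subseteq\dots\subseteq G_K\subseteq V$, $X\not\subseteq G_q$, and $|X|,|G_K|\le b/2$, then*

$$L_q(X)\not\subseteq\bigcup_{Y\subseteq G_q}L_q(Y)\ \cup\ \bigcup_{p>q}L_p(G_p).$$

*Proof* Let $u_1<\dots<u_k$ be the $k$ values. Replacing $a$ by $-a$ if necessary, we may assume that the number $t$ of entries at most $u_K$ satisfies $t\le n/2$. Let $V_0=[n]\setminus[t]$. For $q\in[K]$, let $s_q$ and $s'_q$ be the numbers of entries that are less than $u_q$ and at most $u_q$, respectively. Thus $s_q+b\le s'_q\le t$. For $X\subseteq V_0$, let $\Lambda_q(X)$ be the set of rectangles whose first factor contains $[s_q]\cup X$.

Consider sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_K\subseteq V_0$ and $X\subseteq V_0$, with $X\not\subseteq F_q$ and $|X|,|F_K|\le b$. We claim that

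$$\Lambda_q(X)\not\subseteq\bigcup_{p\in[K]}\ \bigcup_{F_{p-1}\subseteq Y\subseteq F_p}\Lambda_p(Y). \tag{2}$$

Define a vertex $x$ by giving the value $u_p$ to the coordinates in $F_p\setminus F_{p-1}$, for each $p$, and placing the remaining entries of $a$ on the remaining coordinates in nondecreasing order. Then

$$\{i:x_i<u_p\}=[\,s_p-|F_{p-1}|\,]\cup F_{p-1},\qquad \{i:x_i\le u_p\}=[\,s'_p-|F_p|\,]\cup F_p .$$

If $F_{p-1}\subseteq Y\subseteq F_p$, then $[s_p]\cup Y$ lies between these two sets, and so it is tight at $x$. On the other hand, $[s_q]\cup X$ has at most $s'_q$ elements and contains a coordinate of value greater than $u_q$, so it is not tight. The rectangle covering this pair proves (2).

Let $U_q(J)=\bigcup_{Y\subseteq J}\Lambda_q(Y)$, and choose $J\subseteq V_0$ to maximize

$$\sum_{q\in[K]}|U_q(J)|-R|J|.$$

The maximum is nonnegative, so $|J|\le Km/R\le n/(2\nu)\le b/2$. Define

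$$V=V_0\setminus J,\qquad L_q(X)=\Lambda_q(J\cup X)\setminus U_q(J).$$

The bound on $|V|$ follows from $b\le n/k$. Comparing $J$ with $J\cup X$ gives property 1. For property 2, apply (2) to $J\cup X$, with $F_p=\emptyset$ for $p<q$ and $F_p=J\cup G_p$ for $p\ge q$. The right-hand side of (2) then contains $U_q(J)$, all $L_q(Y)$ with $Y\subseteq G_q$, and all $L_p(G_p)$ with $p>q$. □

*Proof of Theorem 1* Set

$$\theta=\lceil\log^2k\rceil,\qquad h=\lfloor k/\log^4k\rfloor,\qquad w_q=R^{3^q}.$$

Since $k$ is large, we have

$$1+\theta w_q\le w_{q+1},\qquad Rw_{q+1}^2\le w_{q+2},\qquad w_{K+2}=n^{3^{K+3}2^{-k}}\le\sqrt n\le b/2. \tag{3}$$

We refer to the indices $q\in[K]$ as *levels*. To a level $q$ and a set $S\subseteq V$ of any size, we attach two sets of labels:

- $W_q(S)$ is the union of the sets $L_q(X)$ over all $X\subseteq S$ with $|X|\le w_{q+1}$.
- $H_q(S)$ consists of the labels $\rho$ such that every $I\subseteq S$ with $|I|\le w_q$ extends to a set $X$ with $I\subseteq X\subseteq S$, $|X|\le w_{q+1}$ and $\rho\in L_q(X)$.

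Observe that $W_q(S)$ increases with $S$, that $W_q(\emptyset)=\emptyset$, and that $H_q(S)\subseteq W_q(S)$.

We now define the code of a coloring $\chi:V\to[h]$. For $0\le i\le h$, let $S_i$ be the set of elements of color at most $i$. Call a pair $(\rho,i)\in[m]\times[h]$ *late at level $q$* if $\rho\in H_q(S_i)$, and $\rho\in H_p(S_i)$ holds for at most $\theta$ levels $p>q$. Each pair is late at no more than $\theta+1$ levels. We can therefore choose a level $q$ at which at most $(\theta+1)mh/K$ pairs are late.

Order $V$ by color, breaking ties by index. Let $S_{<e}$ be the set of elements before $e$, and let $S_{\le e}=S_{<e}\cup\{e\}$. The sets

$$C(e)=W_q(S_{\le e})\setminus W_q(S_{<e}),\qquad e\in V,$$

are pairwise disjoint. Call $e$ *exceptional* if $|C(e)|>\theta$, or if $(\rho,\chi(e))$ is late at level $q$ for some $\rho\in C(e)$. By disjointness, the set $E$ of exceptional elements satisfies

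$$|E|\le\frac m\theta+\frac{(\theta+1)mh}{K}\le\frac{4n}{\log k}.$$

The *code* of $\chi$ consists of $q$, the set $E$, the restriction of $\chi$ to $E$, and the set

$$Z=\bigcup_{i\in[h]}\bigl(H_q(S_i)\setminus W_q(S_{i-1})\bigr)\subseteq[m].$$

We claim that different colorings have different codes. Assuming this, we get

$$h^{|V|}\le K\cdot2^n\cdot h^{4n/\log k}\cdot2^m\le2^{m+6n}.$$

Hence $m\ge(\frac n2-\frac n{2k})\log h-6n\ge\frac n2(\log k-4\log\log k-14)$, as desired.

To prove the claim, suppose that $\chi\ne\chi'$ have the same code. Primes will refer to $\chi'$. Let $i$ be the least index with $S_i\ne S'_i$. By symmetry, we may assume that $S'_i\not\subseteq S_i$. Let $e$ be the last element of $S'_i$ in the order of $\chi$, and let $j=\chi(e)$. Then $S'_i\subseteq S_{\le e}$ and $j>i\ge\chi'(e)$. The two colorings agree on $E$, so $e$ is not exceptional. We construct sets that violate property 2 of Lemma 1.

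First we choose $X$. For each $\rho\in C(e)\setminus H_q(S'_i)$, there is a set $I_\rho\subseteq S'_i$ with $|I_\rho|\le w_q$ that has no extension as in the definition of $H_q(S'_i)$. Let $X$ be the union of $\{e\}$ and these at most $\theta$ sets. Then $X\subseteq S'_i$, and $|X|\le w_{q+1}$ by (3). Consequently,

$$L_q(X)\cap C(e)\subseteq H_q(S'_i),\qquad L_q(X)\subseteq W_q(S_{\le e})=W_q(S_{<e})\cup C(e). \tag{4}$$

Next we choose $G_q$. For each $\rho\in L_q(X)\cap W_q(S_{<e})$, take $Y_\rho\subseteq S_{<e}$ with $|Y_\rho|\le w_{q+1}$ and $\rho\in L_q(Y_\rho)$. Let $G_q$ be the union of these sets. By property 1 and (3), $|G_q|\le Rw_{q+1}^2\le w_{q+2}$. Moreover, $G_q\subseteq S_j$, and $X\not\subseteq G_q$ because $e\notin G_q$.

It remains to deal with the labels $\rho\in L_q(X)\cap C(e)$. Such a label belongs to $H_q(S'_i)$ by (4). It does not belong to $W_q(S'_{i-1})$, because $S'_{i-1}=S_{i-1}\subseteq S_{<e}$. Thus $\rho\in Z'=Z$, so that $\rho\in H_q(S_l)\setminus W_q(S_{l-1})$ for some $l$. This $l$ is the first index with $\rho\in W_q(S_l)$, and $\rho\in C(e)$ then gives $l=j$. Hence $\rho\in H_q(S_j)$.

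Since $e$ is not exceptional, $(\rho,j)$ is not late at level $q$. So $\rho\in H_p(S_j)$ for at least $\theta$ levels $p\ge q+2$. There are at most $\theta$ labels under consideration, and we can assign to them distinct levels $p(\rho)\ge q+2$ with $\rho\in H_{p(\rho)}(S_j)$.

Finally, we define $G_p\subseteq S_j$ for $p=q+1,\dots,K$ in turn, keeping $|G_p|\le w_{p+1}$. If no label is assigned to $p$, let $G_p=G_{p-1}$. If $p=p(\rho)$, then $|G_{p-1}|\le w_p$, and the definition of $H_p(S_j)$ extends $G_{p-1}$ to a set $G_p\subseteq S_j$ with $|G_p|\le w_{p+1}$ and $\rho\in L_p(G_p)$.

By (3), the sets $X$ and $G_K$ have at most $b/2$ elements. By (4), every label of $L_q(X)$ now lies in some $L_q(Y)$ with $Y\subseteq G_q$, or in some $L_p(G_p)$ with $p>q$. This contradicts Lemma 1. □

## 3 Matching Upper Bounds

We now show that the conclusion of Theorem 1 cannot be improved in general, and that its hypothesis has the right form for rectangle coverings.

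For sets $S$ and $T$, let $D(S,T)=\min(|S|,|T|)-|S\cap T|$. This is positive exactly when $S$ and $T$ are incomparable under inclusion. Let $v_1<v_2<\cdots$ be all the values in $a$. For a vertex $x$ and each value $v_j$ other than the largest, let $T_j=\{i:x_i\le v_j\}$. The sizes $|T_j|$ do not depend on $x$, and summation by parts gives

$$x(S)-(a_1+\dots+a_{|S|})=\sum_j(v_{j+1}-v_j)\,D(S,T_j). \tag{5}$$

The next lemma is Goemans's construction [7] written as a factorization; see also [12].

**Lemma 2** *On the subsets of a set of size $u$, one can write $D(S,T)=\sum_\rho\alpha_\rho(S)\beta_\rho(T)$ with $O(u\log 2u)$ terms and $0/1$-valued functions $\alpha_\rho,\beta_\rho$.*

*Proof* Run a sorting network with $O(u\log 2u)$ comparators [1] on the incidence vectors of $S$ and $T$. Their inner product starts at $|S\cap T|$ and ends at $\min(|S|,|T|)$. A comparator increases it by one if it receives $01$ in one run and $10$ in the other, and otherwise leaves it unchanged. This gives two terms per comparator. □

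For equally spaced values, a bound matching Theorem 1 is an easy consequence.

**Theorem 2** *If the values in $a$ are $1,\dots,k$, with any multiplicities, then $\mathrm{xc}(P(a))=O(n\log k)$. Hence $\mathrm{rc}(P(a))=O(n\log k)$ for every $a$ with $k$ distinct values.*

*Proof* By Yannakakis's theorem [13], it suffices to write (5) as a sum of $O(n\log k)$ products of a nonnegative function of $S$ and a nonnegative function of $x$.

Split $[n]$ into $\lceil n/k\rceil$ blocks of size at most $k$. Let $q$ be the number of $j<k$ with $|T_j|\le|S|$, which depends only on $S$. Then $D(S,T_j)$ equals $|T_j\setminus S|$ for $j\le q$, and $|S\setminus T_j|$ for $j>q$. For a block $g$, put $p=|S\cap g|$ and $t_j=|T_j\cap g|$. Its contribution to (5) is

$$\sum_jD(S\cap g,T_j\cap g)+\Bigl(\sum_{j\le q}(t_j-p)_++\sum_{j>q}(p-t_j)_+\Bigr).$$

The first sum needs $O(k\log k)$ products by Lemma 2.

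For the second, take $|g|$ white and $k-1$ black numbered tokens. Line them up, each color in its natural order, so that exactly $t_j$ white tokens precede the $j$th black one. Let $S^*$ consist of the first $p$ white and the first $q$ black tokens. The expression in parentheses counts the pairs in which a token outside $S^*$ precedes a token in $S^*$. This number is the sum of the positions of $S^*$ minus $1+\dots+|S^*|$. By (5) for the vector $(1,2,\dots)$, it equals $\sum_U D(S^*,U)$, where $U$ runs over the initial segments of the line. As $S^*$ depends only on $S$ and the line only on $x$, Lemma 2 again gives $O(k\log k)$ products.

The last statement follows because the tight pairs depend only on the multiplicities, listed in the order of the values. □

The sizes $w_q$ in the proof of Theorem 1 grow doubly exponentially. The next result shows that this cannot be avoided.

**Theorem 3** *Let $0<\varepsilon\le1$ satisfy $n^\varepsilon\ge\log^6n$. If all but at most $n^{1-\varepsilon}$ entries of $a$ are equal, then $\mathrm{rc}(P(a))=O(n\log\log(4/\varepsilon))$.*

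*Proof* Let $r=n^{1-\varepsilon}$. Every set $T_j$ has size at most $r$ or at least $n-r$. By (5) and complementation, it suffices to cover the incomparable pairs $(S,T)$ with $|T|\le r$ by products $\mathcal S\times\mathcal T$ containing only incomparable pairs. Indeed, we can then replace $\mathcal T$ by the vertices with some $T_j\in\mathcal T$.

The pairs with $|S|>r$ are covered by $n$ products, one for each possible element of $T\setminus S$. From now on, $|S|,|T|\le r$. Let

$$M=n^{1-\varepsilon/2},\qquad N=\lceil25M\ln(n+1)\rceil,\qquad s_0=r,\qquad s_{l+1}=s_l^2/M.$$

Let $\lambda$ be the least index with $s_\lambda<1$. Since $s_l=Mn^{-2^{l-1}\varepsilon}$, we have $1\le\lambda\le\log(4/\varepsilon)$. Split $[n]$ into $\lceil n/\lambda\rceil$ blocks of size at most $\lambda$.

For each $0\le l<\lambda$, we assign a set $\Gamma_l(g)\subseteq[N]$ to every block $g$. A family $A$ of blocks *$l$-hides* $g$ if $\Gamma_l(g)\subseteq\bigcup_{g'\in A\setminus\{g\}}\Gamma_l(g')$. We require that a family of at most $s_l$ blocks $l$-hides at most $s_{l+1}$ blocks. This is a variant of the selectors and list-disjunct matrices of group testing [4,9], and the usual random construction works.

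Indeed, put each $z\in[N]$ in each $\Gamma_l(g)$ independently with probability $1/(4s_l)$. Fix a family $A$ with $|A|\le s_l$, and a family $A'$ of $\lfloor s_{l+1}\rfloor+1$ blocks. Then $|A\cup A'|-1\le2s_l$. So with probability at least $|A'|/(8s_l)\ge s_l/(8M)$, a given $z$ is assigned to one block of $A'$ and to no other block of $A\cup A'$. Therefore $A$ $l$-hides all of $A'$ with probability at most $e^{-Ns_l/(8M)}<(n+1)^{-3s_l}$. There are at most $(n+1)^{3s_l}$ pairs $(A,A')$, so a suitable assignment exists.

Given $S$, let $A_0(S)$ be the family of blocks meeting $S$, and let $A_{l+1}(S)$ consist of the blocks of $A_l(S)$ that $A_l(S)$ $l$-hides. Then $|A_l(S)|\le s_l$. For any block $g$, let $\sigma_S(g)$ be the least $l$ such that $A_l(S)$ does not $l$-hide $g$. It exists and is less than $\lambda$, because $s_\lambda<1$. Both $A_l(S)$ and $\sigma_S(g)$ increase with $S$. Also, if $g$ meets $S$, then $g\in A_l(S)$ for all $l\le\sigma_S(g)$.

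Define the inclusion-preserving maps

$$f_g(S)=(S\cap g)\sqcup[\sigma_S(g)]\qquad\text{for each block } g,$$

$$f(S)=\{(l,z,i):\ \text{some } g\in A_l(S)\text{ has } z\in\Gamma_l(g)\text{ and its $i$th element in }S\}.$$

We claim that if $S$ and $T$ are incomparable, then so are their images under one of these maps. If $f(S)$ and $f(T)$ are comparable, we may assume that $f(S)\subseteq f(T)$. Take an element of $S\setminus T$, say the $i$th element of the block $g$, and let $l=\sigma_T(g)$. Some $z\in\Gamma_l(g)$ is assigned to no other block of $A_l(T)$. Hence $(l,z,i)\notin f(T)$, and so $(l,z,i)\notin f(S)$. This forces $g\notin A_l(S)$, and thus $\sigma_S(g)<\sigma_T(g)$. Since also $S\cap g\not\subseteq T\cap g$, the sets $f_g(S)$ and $f_g(T)$ are incomparable. This proves the claim.

Now apply Lemma 2 to the images under each map. Each term gives a product containing only incomparable pairs, and by the claim these products cover all of them. The maps $f_g$ have ground sets of size at most $2\lambda$, and contribute $O(n\log2\lambda)$ products in total. The map $f$ has a ground set of size $\lambda^2N$, and contributes $O(\lambda^2n^{1-\varepsilon/2}\log^2n)$ products. This is $O(n)$, because $n^{\varepsilon/2}\ge\log^3n$ and $\lambda^2=O(\log n)$. □

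Together, the three theorems determine the rectangle covering number for a two-parameter family.

**Corollary 2** *Suppose that $a$ takes $k\ge2$ values, all but one of which occur $\lceil n^{1-\varepsilon}\rceil$ times, where $\varepsilon\le1/4$ and $n^{\varepsilon/2}\ge2k\log^6n$. Then*

$$\mathrm{rc}(P(a))=\Theta\bigl(n\log\min\{k,\log(1/\varepsilon)\}\bigr).$$

*Proof* All but at most $2kn^{1-\varepsilon}\le n^{1-\varepsilon/2}$ entries are equal. The upper bound follows from Theorem 2 and from Theorem 3 applied with $\varepsilon/2$. For the lower bound, apply Theorem 1 to $\min\{k,\lfloor\log(1/\varepsilon)\rfloor\}$ of the values. □

## 4 Further work

When all but $n/\log^6n$ entries of $a$ are equal, Theorem 3 gives $\mathrm{rc}(P(a))=O(n\log\log\log n)$. In this range, no argument based on rectangle coverings can improve on Corollary 1. However, Theorem 3 is only a statement about coverings. We do not know whether it holds for the extension complexity, or whether the extension complexity of a permutahedron with $2^{O(n)}$ faces can grow faster than $n\log\log\log n$.
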